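# LIMITS OF LOCAL VARIATIONS, WITH AND WITHOUT SPACER STEPS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Trahan and Polak prevent the method of local variations from jamming by inserting feasible directions spacer steps, so that every accumulation point is stationary. We show that this conclusion cannot be strengthened to convergence for polynomial data. For every rational choice of their parameters, with a cost of degree seven on a polytope and a prescribed starting point, $d$ coordinates of the iterates can have the accumulation set of any computable sequence in $[0,1]^d$. With a nonconvex quadratic cost, the iterates can converge to an uncomputable minimizer. Without spacer steps, jamming is undecidable for linear programs with a fixed matrix. This holds from a prescribed starting point for every polling order, and from an open set of starting points for the order used by Trahan and Polak.

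## I. Introduction

In [1], Trahan and Polak proposed a derivative-free algorithm for design problems with finitely or infinitely many inequality constraints. Our examples lie in the simplest part of their class. They have the form

$$\min\{f(z)\mid g^j(z)\le 0,\ j\in J\}\tag{1}$$

where $J$ is finite, $f$ is a polynomial, the $g^j$ are affine, and all coefficients are rational. The algorithm searches along the coordinate axes with a step length that is repeatedly halved. Since this search can jam at a nonstationary point, it is interrupted by spacer steps along feasible directions. Theorem 2 of [1] states that all accumulation points of the resulting sequence are stationary.

Two improvements suggest themselves. The first is to prove that the whole sequence converges, at some rate, when the data are well behaved. Many descent methods converge on analytic or semialgebraic problems [2,3], and converge linearly on quadratic programs [4]. The second is to take spacer steps only when the coordinate search would otherwise jam. In [1] the balance between the two kinds of step is left to the designer.

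We show that neither improvement is possible. With a cost of degree seven, $d$ coordinates of the iterates can accumulate wherever a given computable sequence in $[0,1]^d$ does, for example on two points or on a Cantor set. With a nonconvex quadratic cost, the limit can be uncomputable (Theorem 2). Neither can happen with a linear cost on a strictly feasible polytope (Proposition 2). When the spacer steps are removed, linear programs suffice. The limiting optimality gap can then be any limit of a computable nonincreasing sequence in $[0,1]$, and it is undecidable whether this gap is zero (Theorem 1). These examples start at the origin. For the polling order of [1], jamming remains undecidable throughout an open set of starting points (Theorem 3).

Failures of coordinate methods have a long history. Powell [5] gave cycling examples for exact coordinate minimization, Audet [6] showed that several convergence theorems for pattern search are tight, and Bolte and Pauwels [7] constructed smooth convex functions on which standard methods do not converge. Lewis and Torczon [8] avoid jamming under linear constraints by adapting the directions to the boundary.

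The closest hardness results that we know for linear programs with rational data are those of [9,10], where predicting the simplex method is shown to be PSPACE-complete. Uncomputability appears in [11], for the solution map of linear programs with real coefficients, and in [12], for block minimization of a coordinatewise convex function. In our examples the data are rational and an optimal solution is easy to write down. The uncomputability is created by the algorithm.

We borrow the coding of counters by exponents of a prime from Minsky [13]. At a fixed step length, the search of [1] on our linear programs is a run of Conway's FRACTRAN [14], and the zero test in Section VI is the usual one for Petri nets with priorities [15]. What we add is the use of step halving as a zero test, an exact account of the resulting decrease in cost, and an embedding in which spacer steps leave the computation undisturbed.

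## II. Definitions and Assumptions

Arithmetic is exact throughout. We denote the feasible set of (1) by $F$. All of our problems satisfy the following hypothesis.

**Assumption 1.** $F$ is bounded, and there is a $\bar z$ with $g^j(\bar z)<0$ for all $j$. ¤

This implies the hypotheses placed on the problem in [1]. The level sets of $\psi=\max_j g^j$ are bounded because the polyhedron $F$ is nonempty and bounded. If $g^j(z)=\max\{0,\psi(z)\}$, then $\langle\nabla g^j,\bar z-z\rangle<0$, so these gradients are positively linearly independent. The hypotheses on functional constraints are vacuous.

A *move* of length $\rho$ replaces $z\in F$ by a point $z\pm\rho e_j\in F$ of strictly lower cost. A *stage* of length $\rho$ makes such moves until none is available. A *search* consists of stages $k=0,1,2,\dots$ of lengths $2^{-k}$, with any rule for choosing among available moves. The *restart rule* always takes the first available direction in the list $e_1,-e_1,e_2,-e_2,\dots$. This is the rule of Subprocedure 1 in [1].

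Our linear programs have the form

$$\min\{-\mathbf 1^Tx\mid Ax\le b\}\tag{2}$$

with $A$ an integer matrix. We write $x^k$ for the point at the end of stage $k$, and $\operatorname{gap}(x)$ for the cost minus the optimal value. Every move increases a coordinate, so every search converges. It *jams* if its limit is not optimal.

At step length $\rho$, we say that row $i$ holds $\lfloor (b-Ax)_i/\rho\rfloor$ *tokens*. A move along $e_j$ removes $A_{ij}$ tokens from row $i$, and is available exactly when no count becomes negative. We describe a column by the tokens it takes and gives. Thus $2p+R\to p'$ denotes the column with entries $2,1,-1$ in rows $p,R,p'$. Halving $\rho$ changes a count $N$ into $2N$ or $2N+1$. It gives $2N$ when the slack is a multiple of $\rho$.

A real number is *computable* if an algorithm approximates it to any requested accuracy. We use three classical facts.

* Machines with finitely many counters, whose instructions are "increment" and "decrement if positive, and branch accordingly," compute all computable functions. One such machine has an undecidable halting problem [13].
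* Some computable nondecreasing sequence of rationals in $[0,1]$ has an uncomputable limit [16].
* Deciding whether a computably enumerable set is infinite is $\Pi^0_2$-complete [17].

## III. A Machine Model

A *register program* has finitely many registers, which contain positive dyadic rationals, and finitely many instructions. Each instruction names a register and has two branches. Each branch specifies a successor instruction and a multiplier $\kappa\in\{3/4,\,1/2,\,1/3,\,1\}$. The multiplier $1/3$ is allowed only in a first branch.

**Machine Model**

*Data:* An even positive integer in each register.

*Step 0:* Let $q$ be the first instruction.

*Step 1:* Let $r$ be the content of the register named by $q$. If the numerator of $r$ is divisible by 3, select the first branch of $q$; else, select the second.

*Step 2:* Replace $r$ by $\kappa r$ and $q$ by its successor, and go to step 1. ¤

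An execution with $\kappa=1$ is said to *spend* $2r$. Let $E_t$ be the total spent in the first $t$ executions, and let $T_t$ be the sum of the register contents after them.

**Assumption 2.** Every instruction is reachable from the first in the flow chart, some branch has $\kappa=1$, and $E_t\le1$ for all $t$. ¤

We now transcribe a register program into the form (2). To each multiplier $\kappa=m'/m$ we assign a length $\ell$:

| $\kappa$ | $3/4$ | $1/2$ | $1/3$ | $1$ |
|---|---|---|---|---|
| $(m,m',\ell)$ | $(4,3,4)$ | $(2,1,6)$ | $(3,1,13)$ | $(2,2,2)$ |

The lengths are chosen so that

$$1+\ell/m=8(1-\kappa)\ \text{ if }\kappa<1,\qquad 1+\ell/m=2\ \text{ if }\kappa=1.\tag{3}$$

There is one row for each register and one scratch row $Y$. Each instruction $q$ has *control rows* $q_0,q_1,q_2$, and each branch $B$ has control rows $B_0,\dots,B_{\ell-1}$. If $q$ names register $R$, its columns are

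$$q_i+R\to q_{i+1\bmod 3}+Y,\qquad i=0,1,2,\tag{4}$$

$$2q_i\to B_0,\qquad i=0,1,2,\tag{5}$$

where $B$ is the first branch if $i=0$ and the second otherwise. Each branch $B$ of $q$, with successor $q'$, has the columns

$$B_i+[i<m]\,Y\to B_{i+1\bmod \ell}+[i<m']\,R,\qquad 0\le i<\ell,\tag{6}$$

$$2B_0\to q'_0.\tag{7}$$

A bracket equals 1 if its condition holds and 0 otherwise. The right-hand side is the initial content in a register row, 1 in row $q_0$ of the first instruction, and 0 in the remaining rows. Finally, we append the constraints

$$x_j\ge-1\ \text{ for all }j,\qquad \mathbf 1^Tx\le L\triangleq 8T_0+2.\tag{8}$$

All entries of $A$ lie in $\{-1,0,1,2\}$.

**Lemma 1.** Under Assumption 2, this linear program satisfies Assumption 1 and has optimal value $-L$. In a search from the origin, at most one move is available at any time. Stages $2t-2$ and $2t-1$ carry out the $t$-th execution, and

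$$\operatorname{gap}(x^{2t-1})=1-E_t+8T_t+2^{1-2t},\qquad t\ge1.\tag{9}$$

*Proof.* The feasible set is bounded by (8). Regard the columns as arcs between control rows, and choose a spanning tree directed away from the initial control row. For small $\zeta>0$, set $x_j=\zeta^k$ if column $j$ is a tree arc entering a row at depth $k$, and set $x_j=0$ otherwise. A control row at depth $k$ then has slack $\zeta^k-O(\zeta^{k+1})$. Row $Y$ has slack $\zeta+O(\zeta^2)$, because the tree contains the initial arc $q_0\to q_1$. All other rows have positive slack at the origin. Hence this point is strictly feasible.

Next take a branch with $\kappa=1$. Set $x_j=L/4$ on its two columns (6), $x_j=L/6$ on the three columns (4) of its instruction, and $x_j=0$ elsewhere. The effects on all control, register and scratch rows cancel, and $\mathbf 1^Tx=L$. So the optimal value is $-L$.

We follow the search, ignoring (8) for the moment. All slacks are multiples of the current step length, so halving doubles every count. Every column takes tokens from a control row.

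Suppose that the only control token is in $q_0$, that $Y$ is empty, and that $R$ has slack $r$. Only the columns (4) can be used, one at a time. They transfer the slack of $R$ to $Y$ and increase $\mathbf 1^Tx$ by $r$. The stage ends with the control token in some $q_i$, where $i=0$ exactly when the numerator of $r$ is divisible by 3.

After halving, $q_i$ holds two tokens and $R$ is still empty. The only move is (5), which leaves one control token at the start of the correct branch.

The count in $Y$ is now divisible by 4. For the first execution, this holds because $r$ is even. For later executions, it holds because $r$ was a multiple of the step length two halvings ago. If $\kappa=1/3$, the count is also divisible by 3. In all cases it is divisible by $m$.

The columns (6) are therefore used in complete cycles. The stage ends with $Y$ empty, slack $\kappa r$ in $R$, and the control token in $B_0$. These cycles increase $\mathbf 1^Tx$ by $\ell r/m$. After the next halving the only move is (7), which restores the situation from which we started.

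Each stage $k\ge1$ contains exactly one move (5) or (7). Hence, by (3),

$$\mathbf 1^Tx^{2t-1}=8(T_0-T_t)+E_t+\sum_{k=1}^{2t-1}2^{-k}.$$

This is less than $L$, so (8) never blocks one of these moves, and (9) follows. ¤

The algorithm with spacer steps may skip step lengths. To allow for this, we define an *enlarged system* $\bar Ax\le\bar b$. For each row $p$ of the form $q_i$ or $B_0$, add an initially empty row $\hat p$ and the columns

$$\hat p\to2p,\qquad 3p\to\hat p.\tag{10}$$

These columns are listed before all others. We impose (8) on the enlarged vector $x$, with $L+3$ in place of $L$.

**Lemma 2.** Suppose that Assumption 2 holds. Apply the restart rule to the enlarged system, from the origin, in stages of lengths $1=r_0>r_1>\cdots$ that are powers of two. Then stages $2t-2$ and $2t-1$ carry out the $t$-th execution by the columns (4)–(7), as in Lemma 1.

*Proof.* Stage $k\ge1$ begins with $N=r_{k-1}/r_k\ge2$ tokens in one control row $p$. The columns (10) reduce this number to two in $2(N-2)$ moves, leave $\hat p$ empty, and are not available again in that stage. The proof of Lemma 1 then applies, since additional factors of two preserve the divisibility statements.

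The moves (5), (7) and (10) in stage $k$ have total length at most $2r_{k-1}$. Their sum over all stages is at most 4, so $\mathbf 1^Tx\le 8T_0+5=L+3$ throughout. ¤

Fix $d\ge0$. Call an integer $\nu$ *admissible* if it is the index of an algorithm that produces rationals $0\le a_1\le a_2\le\dots\le1$ and rational points $u_1,u_2,\ldots\in[0,1]^d$. Put $a=\lim a_j$. If $d=0$, the points $u_j$ are absent.

**Lemma 3.** There is a register program, depending only on $d$, with registers $G,H_1,\dots,H_d,Z$ among others, that has the following properties. Start it with $2\cdot3^\nu$ in its input register, where $\nu$ is admissible, and with 2 in every other register. Then its run divides into finite rounds $j=1,2,\dots$ such that:

(i) Assumption 2 holds, $T_t\to0$ and $E_t\to a$. During round $j$ we have $E_t\le a_j$. All spending is done by one branch.

(ii) One branch, called *show*, halves $Z$ and is executed once in each round. At that moment $H_l/G\in(0,1]$ and $|H_l/G-(u_j)_l|\le1/j$ for all $l$. At least $j$ further executions precede the next show.

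*Proof.* A register containing $3^c$ times a power of two represents a counter with value $c$. The pair of multipliers $(3/4,3/4)$ increments it. The pair $(1/3,1/2)$ tests and decrements it, and $(1/2,1/2)$ halves the content without changing $c$. Register programs therefore simulate counter machines.

The registers $G,H_l,Z$ are not used as counters. We provide one instruction for each of the following operations: halve $G$, spend on $G$, halve $H_l$, multiply $H_l$ by $3/4$, halve $Z$, and pause by halving a counter. Round $j$ consists of these operations:

1. Adjust $G$ and the $H_l$ so that the inequalities in (ii) hold, halving $G$ at least once.
2. Spend on $G$ as often as is possible without the total exceeding $a_j$.
3. Halve $Z$, and then pause $j$ times.

The first item is possible because the numbers $(3/4)^c2^k$, with $c\ge0$ and $k$ integers, are dense in $(0,\infty)$. Search for suitable exponents $c_l,k_l$ for each ratio $H_l/G$, and choose a positive integer $M\ge\max_l k_l$. Then halve $G$ exactly $M$ times, halve $H_l$ exactly $M-k_l$ times, and multiply $H_l$ by $3/4$ exactly $c_l$ times.

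The resulting list of operations is computable from $\nu$. The main loop of the program uses a universal counter machine to compute the next operation, halves the content of every counter, and performs that operation. Unreachable instructions are deleted.

No content ever increases. The counters, $G$ and $Z$ are halved infinitely often, and $H_l\le G$ at each show. Hence $T_t\to0$. After round $j$, the total spent lies in $(a_j-2G,a_j]$, so $E_t\to a$. Finally, $G$ and $Z$ remain powers of two, so their instructions always select the second branch. ¤

## IV. Local Variations Without Spacer Steps

**Theorem 1.** There are a matrix $A$ with entries in $\{-1,0,1,2\}$ and integer vectors $b',b''$ with the following property. For every admissible $\nu$ (with $d=0$), problem (2) with $b=b'+3^\nu b''$ satisfies Assumption 1, all searches from the origin make the same moves, and

$$\operatorname{gap}\big(\lim_k x^k\big)=1-a.$$

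*Proof.* Apply Lemma 1 to the program of Lemma 3. Only the input content and $L$ depend on $\nu$, and both are affine in $3^\nu$. Let $t\to\infty$ in (9). ¤

Conversely, for rational data and a rational starting point, the gaps under the restart rule form a computable nonincreasing sequence. Theorem 1 therefore describes all limiting gaps in $[0,1]$ that can occur.

**Corollary 1.** For this family of linear programs, with searches starting at the origin:

(i) Deciding from $\nu$ whether the restart rule converges to an optimal solution is $\Pi^0_2$-complete.

(ii) For some $\nu$, the limit has an uncomputable coordinate.

(iii) For every computable sequence of rationals $1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots\to0$, there is a $\nu$ for which $\operatorname{gap}(x^k)\to0$ and $\operatorname{gap}(x^k)\ge\varepsilon_k$ for all $k\ge1$.

*Proof.* The statement that a computable nonnegative, nonincreasing rational sequence tends to zero is $\Pi^0_2$. For hardness, take $a_j=1-2^{-N_j}$, where $N_j$ is the number of elements of a computably enumerable set listed in $j$ steps. Then $a=1$ exactly when the set is infinite. This proves (i).

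For (ii), take $a$ uncomputable. For (iii), take $a_j=1-\varepsilon_j$. No spending of round $j$ begins before stage $j$. By (9) and monotonicity, $\operatorname{gap}(x^k)\ge1-a_k$. ¤

By (i), no computable monitor can call for a spacer step on exactly those runs that would jam, even if it is given all the data of the problem.

The same obstruction affects Subprocedure 2 of [1], which seeks feasibility by applying local variations to $\max\{0,\psi\}$. Consider the affine inequalities whose maximum is

$$\psi(x)=L-\mathbf 1^Tx-\tfrac12+2\max\{0,\ \max_i(Ax-b)_i\}.$$

They satisfy Assumption 1. Indeed, $\psi=-1/2$ at an optimal solution of (2), and by (8), $\psi+1/2$ is at least the largest violation of $Ax\le b$.

Along the search of Theorem 1, a trial step of length $\rho$ that violates $Ax\le b$ does so by at least $\rho$, and hence raises $\psi$. A step along $-e_j$ also raises $\psi$. The subprocedure therefore follows that search until $\psi\le0$, which happens exactly when $a>1/2$. Thus it is undecidable whether continued halving ever produces a feasible point.

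The entry 2 in Theorem 1 cannot be dispensed with.

**Proposition 1.** Suppose that $F$ is bounded, $A$ has entries in $\{-1,0,1\}$, and $b$ and the starting point are integral. Then a search on (2) makes no move after stage 0.

*Proof.* At the end of stage 0, each direction $e_j$ is blocked by a row with $A_{ij}=1$ and integer slack less than 1. This slack is zero, so the row blocks all shorter moves as well. ¤

## V. The Algorithm With Spacer Steps

We recall the algorithm of [1] for problem (1) and a feasible starting point. Let $S(z,\tau)$ be the result of stages of lengths $\tau\hat\rho,\tau\hat\rho/2,\dots$ from $z$, under the restart rule, ending with the first stage of length at most $\tau$. Put

$$M_\varepsilon(z,h)=\max\{\langle\nabla f(z),h\rangle;\ \langle\nabla g^j,h\rangle\text{ for }g^j(z)\ge-\varepsilon\},$$

$$\theta^1_\varepsilon(z)=\min_{\|h\|_\infty\le1}M_\varepsilon(z,h),\qquad \theta^2_\varepsilon(z)=\min_h\{\tfrac12\|h\|^2+M_\varepsilon(z,h)\}.\tag{11}$$

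The algorithm replaces the gradients by forward differences at $z$, with increments in $(0,\tau]$. These differences will be exact at the iterates of our problems, so the increments do not matter.

**The Trahan–Polak Algorithm**

*Data:* $\alpha_1,\alpha_2,\beta\in(0,1)$; $\delta,\varepsilon_0,\tau_0,\hat\rho>0$; $\lambda_{\min}\in(0,1]$; $\lambda_0>\lambda_{\min}$; $\pi\in\{1,2\}$; $y_0\in F$.

*Step 0:* Set $i=0$, $\tau=\tau_0$ and $z_0=S(y_0,\tau)$.

*Step 1:* If $\theta^\pi_0(z_i)=0$, go to step 4. Else, take the first $\varepsilon$ among $\varepsilon_0,\varepsilon_0/2,\dots$ with $\theta^\pi_\varepsilon(z_i)\le-\delta\varepsilon$, and a corresponding minimizer $h$ in (11).

*Step 2:* Take the first $\lambda$ among $\lambda_0,\beta\lambda_0,\dots$ for which $z_i+\lambda h\in F$ and $f(z_i+\lambda h)\le f(z_i)-\alpha_1\delta\lambda\varepsilon$. If a reduction first brings $\lambda$ below $\tau\lambda_{\min}$, go to step 4.

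*Step 3:* Compute $y=S(z_i+\lambda h,\tau)$. If $f(y)\le f(z_i)-\alpha_2\tau$, set $z_{i+1}=y$, increase $i$ by one, and go to step 1.

*Step 4:* Halve $\tau$ and go to step 1. ¤

On linear programs, the spacer steps remove the uncomputable limits of Section IV.

**Proposition 2.** Suppose that $f$ is linear and Assumption 1 holds. Then the iterates end at, or converge to, an optimal solution $z^*$, and $\|z_i-z^*\|\le K\operatorname{gap}(z_i)$ for some constant $K$. If the parameters and $y_0$ are rational, and rational minimizers $h$ are selected by an algorithm, then $z^*$ is computable.

*Proof.* Let $f(z)=\langle c,z\rangle$. A move of length $\rho$ lowers the cost by at least $\rho\min\{|c_j|:c_j\ne0\}$. A spacer direction satisfies $\langle c,h\rangle\le\theta^\pi_\varepsilon(z_i)<0$. There are only finitely many problems (11), so their negative values are bounded away from zero and their minimizers are bounded.

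Hence every displacement is at most $K$ times the decrease in cost that it produces. Summing gives a limit $z^*$ with $\|z_i-z^*\|\le K(f(z_i)-f(z^*))$.

Theorem 2 of [1] states that $\theta^\pi_0$ vanishes at the last point of a finite sequence and at every accumulation point of an infinite one. If $z^*$ were not optimal, the direction to a strictly feasible point of lower cost would give $\theta^\pi_0(z^*)<0$. So $z^*$ is optimal. To approximate it, run the algorithm until the gap is sufficiently small. ¤

We can now state the main result. Put $\rho_0=\tau_0\hat\rho$.

**Theorem 2.** Fix $d\ge0$, an admissible $\nu$, and any rational parameters for the algorithm, with either value of $\pi$. There is a problem (1) satisfying Assumption 1, in a number of variables depending only on $d$, on which the algorithm started at the origin behaves as follows, for every choice of minimizers in (11).

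(i) The sequence $\{z_i\}$ is infinite, and $f(z_i)$ tends to the global minimum.

(ii) The projections of the $z_i$ on $d$ designated coordinates have exactly the same accumulation points as $\{u_j\}$.

(iii) All other coordinates converge, and the difference of two of them tends to $\rho_0a/4$.

The cost has degree seven if $d\ge1$, and degree two if $d=0$.

When rational minimizers $h$ are selected by an algorithm, the iterates themselves form a computable sequence. Thus (ii) produces every subset of $[0,1]^d$ that could be such an accumulation set. For $d=0$ and $a$ uncomputable, (iii) gives a quadratic program whose iterates converge, but for which no computable sequence tending to zero bounds the distance to the limit. By Proposition 2, degree two is the least for which this can happen.

To construct the problem, take the enlarged system for the program of Lemma 3. The variables, in polling order, are

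$$z=(v,o,\xi,\eta_1,\eta_2)\in\mathbb R^n.$$

Here $v,\eta_1,\eta_2$ are scalars, $o\in\mathbb R^d$ contains the designated coordinates, and $\xi$ has one entry for each column of $\bar A$. Choose an odd prime $P$ that divides none of the denominators of $\rho_0,\lambda_0,\beta$. Define

$$\sigma=1-Pv,\qquad x=(\xi-\eta_1\mathbf 1)/\rho_0.\tag{12}$$

Let $s_k(z)$ run through the affine functions

$$\rho_0(\bar b-\bar Ax)_i,\qquad \pm(\eta_1-\eta_2),\qquad 2\pm\eta_1,\qquad 2+\rho_0\pm o_l.$$

The constraints are

$$-\sigma\le0,\qquad -v-1\le0,\qquad -\sigma-Ps_k(z)\le0\ \text{ for all }k.\tag{13}$$

The first two bound $v$, and the others then bound the remaining variables. The origin is strictly feasible, so Assumption 1 holds.

Let $j_0,j_1,j_2,j_3$ be the first four columns (6) of the show branch. Write $G(x)$ and $H_l(x)$ for the slacks of the corresponding register rows, and put

$$\Gamma=(x_{j_0}-x_{j_2})(x_{j_1}-x_{j_3}),\qquad D=\sum_{l=1}^d\big(G(x)\,o_l-H_l(x)\big)^2,$$

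$$f=\sigma\Phi,\qquad \Phi=1-\mu(\mathbf 1^T\xi+\eta_1+\eta_2)+\mu^2\,\Gamma D.\tag{14}$$

The set $F$ is compact and independent of $\mu$. We may therefore choose $\mu$ to be a power of $1/2$ so small that

$$n\mu<\min\{1,\delta\},\qquad \Phi\ge\tfrac12\ \text{ and }\ \partial\Phi/\partial\xi_j<0\ \text{ on }F\text{ for all }j.\tag{15}$$

The spacer steps will translate $\xi,\eta_1,\eta_2$ by a common amount, which leaves $x$ unchanged. The factor $\Gamma$ allows the local variations to copy the ratios $H_l/G$ into $o$ during a show, and vanishes whenever a gradient is estimated.

Call $z$ *regular* if the entries of $v,\xi,\eta_1,\eta_2$ are rationals with denominators prime to $P$, and

$$\sigma\ge0,\quad \bar Ax\le\bar b,\quad 0\le\eta_1=\eta_2\le v,\quad \operatorname{dist}(o_l,[0,1])\le\rho_0+v\ \text{ for all }l.\tag{16}$$

At a regular point $v\ne1/P$, so $0<\sigma\le1$. Moreover every $s_k$ is nonnegative, so every constraint in (13) has value at most $-\sigma$. The origin is regular.

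The next two lemmas are proved in Appendix A.

**Lemma 4.** Suppose that $z_i$ is regular and both factors of $\Gamma$ vanish there. Then every spacer step from $z_i$ leads to a regular point with the same $x$. It increases $v$ and $\eta_1$, and changes each $o_l$ by no more than the increase in $v$. The algorithm constructs $z_{i+1}$ after finitely many halvings of $\tau$. ¤

An attempt that ends in step 4 has no effect on the iterates, and we disregard it. The remaining moves and spacer steps form the *retained path*. A retained stage is *new* if it is shorter than all earlier retained stages. The first stage, of length $\rho_0$, is new.

**Lemma 5.** Every point of the retained path is regular, $v$ and $\eta_1$ never decrease, and both factors of $\Gamma$ vanish between stages. The vector $x$ changes only in new stages, where it makes the moves of Lemma 2, with stage lengths divided by $\rho_0$. After a stage of length $\rho$ we have $\sigma<P\rho$. The local variations change $o$ only in the second stage of a show, which ends with $|o_l-H_l/G|\le\rho/2$ for all $l$. ¤

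*Proof of Theorem 2.* By Lemmas 4 and 5, the sequence is infinite. Since $f\ge0$ on $F$ and each iteration lowers $f$ by at least $\alpha_2\tau$, we have $\tau\to0$. Every call of $S$ ends with $\sigma<P\tau$. Hence $v\to1/P$ and $f(z_i)\to0$, which proves (i).

There are consequently infinitely many new stages, so the whole run of the register program is carried out. The quantities $x$ and $\eta_1=\eta_2$ are nondecreasing and bounded, so they converge, and so does $\xi$. Let $j^*$ be a column (6) of the spending branch. An execution that spends $2r$ increases $x_{j^*}$ by $r/2$. Therefore $\xi_{j^*}-\eta_1=\rho_0x_{j^*}\to\rho_0a/4$, which proves (iii).

Let $\rho^{(j)}$ be the length of the second stage of the $j$-th show. After this stage, $v$ can increase by at most $\sigma/P<\rho^{(j)}$ in total. By Lemmas 3–5, every iterate produced between this stage and the second stage of the next show satisfies

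$$\|o-u_j\|_\infty\le1/j+\tfrac32\rho^{(j)}.\tag{17}$$

There are finitely many such iterates for each $j$. There is at least one when $j$ is large, because at least $2j$ new stages intervene, while the number of stages in a call of $S$ depends only on $\hat\rho$. The right side of (17) tends to zero, and (ii) follows. ¤

## VI. Perturbation of the Starting Point

In Theorem 1, every slack is a multiple of the step length. From a nearby starting point, each halving may add a stray token to any row. Under the restart rule these tokens can be removed as they appear.

**Theorem 3.** There are an integer matrix $A$, rational vectors $b',b''$ and a counter machine $\mathcal M$ with undecidable halting problem for which the following holds. For every integer $\nu\ge0$, problem (2) with $b=b'+\nu b''$ satisfies Assumption 1, and every $y$ with $\|Ay\|_\infty<1/2$ is feasible. From each such $y$, the search with the restart rule converges to an optimal solution if $\mathcal M$ halts on input $\nu$. Otherwise its gap always exceeds 1.

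*Proof.* Store the counters of $\mathcal M$, and the number of its current instruction, in counters that we call *permanent*. With two more counters $U$ and $V$, form the following counter routine.

1. Empty $U$ and $V$.
2. Replace each permanent counter $C$ by $\lfloor C/2\rfloor$, using $V$ as scratch space and leaving it empty.
3. Perform one step of $\mathcal M$. If $\mathcal M$ has halted, enter an endless loop of two idle instructions.
4. Increment $U$ and stop.

By inserting idle instructions, we arrange that no instruction is its own successor. Introduce a row for each counter and for each instruction $p$ of the routine. The columns are as follows.

| Instruction | Columns, in order |
|---|---|
| idle | $2p\to2p'$ |
| increment $C$ | $2p\to2p'+C$ |
| test and decrement $C$ | $2p+C\to2p'$, then $2p\to2p''$ |
| final instruction | $2p\to U$ |

After these comes a starting column $2U\to2p_1$, where $p_1$ is the first instruction. Last come the columns $p\to\varnothing$, which drain single tokens from instruction rows.

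Choose $b$ so that, at the origin with $\rho=1$, the permanent counters hold the initial configuration of $\mathcal M$, row $U$ holds one token, and the other rows hold none. Give each of these slacks fractional part $1/2$. Append $x_j\ge-1$ and $\mathbf 1^Tx\le L$, with $L\ge2$ to be chosen.

The origin is strictly feasible, and every allowed $y$ is feasible and gives the same counts in the counter and instruction rows. The effects of the two columns of the endless loop on these rows cancel, so the optimal value is $-L$. No move is available in stage 0.

Suppose that a stage ends with a configuration of $\mathcal M$ in the permanent counters, one token in $U$, and none in $V$ or the instruction rows. After halving, $U$ holds two or three tokens, and each instruction row holds at most one. The starting column is therefore selected, and it is not available again in that stage.

While the routine runs, exactly one instruction row holds two or more tokens. The restart rule selects the correct column of that instruction, ahead of all drains. A permanent count $C$ has become $2C$ or $2C+1$, and item 2 restores it in either case. When the routine stops, the drains clear the instruction rows. Thus each stage performs one step of $\mathcal M$, whatever stray tokens appear.

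Until the endless loop is entered, stage $k\ge1$ makes at most $K(\nu+k)$ moves, for a fixed integer $K$. The total length of these moves is at most

$$\sum_{k\ge1}K(\nu+k)2^{-k}=K(\nu+2).$$

Take $L=K(\nu+2)+2$. Then the constraint $\mathbf 1^Tx\le L$ blocks none of these moves. If $\mathcal M$ does not halt, the gap stays above 1.

If $\mathcal M$ halts, the endless loop runs until the row $\mathbf 1^Tx\le L$ holds no token. The two loop rows then hold at least two tokens between them. At the start of the next stage they hold at least four, while the row $\mathbf 1^Tx\le L$ holds at most one. If it holds one, a loop column is available, so exactly one move is made. Any move lowers the total in the loop rows by at most one. The same situation therefore recurs in every later stage, and $\operatorname{gap}(x^k)<2^{-k}$ from then on. ¤

## VII. Conclusions

The spacer steps of [1] ensure that accumulation points are stationary. On linear programs satisfying Assumption 1, with rational data and parameters, they also ensure a computable limit. They do not ensure a computable limit for quadratic costs, or convergence for costs of degree seven. Yet no computable test can determine when they may be omitted, even on linear programs.

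Our examples use exact arithmetic and have nonunique optimal solutions. Their dimension is fixed, but we have not tried to make it small. The costs in Theorem 2 are nonconvex, and only Theorem 3 is proved for an open set of starting points. We do not know whether the algorithm with spacer steps can fail to converge on a quadratic program.

## Appendix A

**Proof of Lemma 4.** The two factors of $\Gamma$ depend on disjoint sets of coordinates of $z$, since $\eta_1$ cancels from each. Both vanish at $z_i$, so $\Gamma$ vanishes on every coordinate line through $z_i$. By (14), $f$ is affine on each such line. The forward differences are therefore exact, and they give

$$\frac{\partial f}{\partial v}=-P\Phi,\qquad \nabla_of=0,\qquad \frac{\partial f}{\partial\xi_j}=\frac{\partial f}{\partial\eta_1}=\frac{\partial f}{\partial\eta_2}=-\mu\sigma.\tag{A1}$$

Suppose that $\varepsilon\ge\sigma$. The constraint $-\sigma\le0$, whose gradient is $Pe_v$, then takes part in (11). The convex combination

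$$w=\frac{\nabla f+\Phi Pe_v}{1+\Phi}$$

satisfies $\|w\|_1\le n\mu\sigma<1$, and $M_\varepsilon(z_i,h)\ge\langle w,h\rangle$ for all $h$. For either value of $\pi$, (15) gives

$$\theta^\pi_\varepsilon(z_i)\ge-n\mu\sigma>-\delta\varepsilon.$$

Step 1 therefore rejects this $\varepsilon$.

If $\varepsilon<\sigma$, no constraint takes part in (11), and $\theta^\pi_\varepsilon(z_i)=\theta^\pi_0(z_i)<0$. Step 1 accepts some such $\varepsilon$, which does not depend on $\tau$. For $\pi=2$ the direction is $h=-\nabla f$. For $\pi=1$, the $o$-components of $h$ lie in $[-1,1]$ and all other components equal 1.

In both cases, the components of $h$ along $\xi,\eta_1,\eta_2$ have a common value in $(0,h_v]$, and $\|h_o\|_\infty\le h_v$. The step therefore preserves $x$. Since the step is feasible, it also preserves (16).

At $z_i$ we have $\Phi=1-\mu(\mathbf 1^T\xi+\eta_1+\eta_2)$. Hence $\lambda$ and the components of $h$ outside $o$ have denominators prime to $P$, and the new point is regular.

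Finally, $z_i$ is strictly feasible, the possible directions $h$ are bounded, and they satisfy $\langle\nabla f,h\rangle\le-\delta\varepsilon$. So there is a $\bar\lambda>0$, independent of $\tau$ and $h$, such that every $\lambda\in(0,\bar\lambda]$ passes the feasibility and decrease tests in step 2. For small $\tau$, that step returns $\lambda\ge\min\{\lambda_0,\beta\bar\lambda\}$. The resulting decrease is bounded away from zero, and $S$ does not increase the cost. Step 3 therefore succeeds once $\tau$ is small enough. ¤

**Proof of Lemma 5.** We use induction along the retained path. Lemma 4 covers the spacer steps, so consider a stage of length $\rho$. Since $\rho/\rho_0$ is a power of two, its moves preserve the condition on denominators.

*The variable $v$.* The function $\Phi$ is positive and does not depend on $v$, so only $+e_v$ lowers the cost. At a regular point, this step is feasible exactly when $\sigma\ge P\rho$. These moves come first and leave

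$$0<\sigma<P\rho.\tag{A2}$$

The variable $v$ does not move again in the stage. By (13) and (A2), a trial point with the same $v$ is feasible if all $s_k\ge0$, and is infeasible if some $s_k\le-\rho$.

*The variables $\eta_1,\eta_2$.* A step in either variable makes one of $\pm(\eta_1-\eta_2)$ equal to $-\rho$, and is infeasible.

*The variables $\xi$.* By (15) and the convexity of $F$, a feasible step in $\xi_j$ lowers the cost exactly when it increases $\xi_j$.

In a new stage, every slack $\rho_0(\bar b-\bar Ax)_i$ is a multiple of $\rho$. An increase of $\xi_j$ is then feasible exactly when the corresponding move is feasible in the enlarged system. The order of the columns is the same, so $x$ follows Lemma 2.

If the stage is not new, let $\rho^*\le\rho$ be the length of the latest new stage. At the end of that stage, each column $j$ was blocked by a row $i$ with $\bar A_{ij}\ge1$ and $\rho_0(\bar b-\bar Ax)_i\le(\bar A_{ij}-1)\rho^*$. A step of length $\rho$ would leave this slack at most

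$$(\bar A_{ij}-1)\rho^*-\bar A_{ij}\rho\le-\rho.$$

The step is infeasible, so $x$ does not change.

*The variables $o$.* The columns (6) of the show branch are used in order and in complete cycles. Both factors of $\Gamma$ therefore vanish between stages. Within a cycle, $\Gamma=(\rho/\rho_0)^2$ between the moves $j_1$ and $j_2$, and $\Gamma=0$ at all other times.

When $\Gamma=0$, the cost does not depend on $o$, so $o$ does not move. When $\Gamma>0$, the rows $G$ and $H_l$ hold the register contents described in Lemma 3(ii). A step in $o_l$ then lowers the cost exactly when it brings $o_l$ closer to $H_l/G\in(0,1]$.

Such a step either stops short of this target or passes it by less than $\rho/2$. It preserves (16), and is therefore feasible. Since $o$ is polled before $\xi$, these moves continue until $|o_l-H_l/G|\le\rho/2$ for every $l$. Each show contains at least one cycle, because the content of $Z$ is positive. This completes the induction. ¤
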